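\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hz}{\widehat z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Optimistic Gradient Descent in Bimatrix Games:\\
Convergence Is Undecidable, but Small Steps Obey\\
an Exact Dichotomy in Nondegenerate Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two results on \emph{optimistic gradient descent (OGD)} with a fixed learning rate in two-player general-sum games. First, in every nondegenerate bimatrix game, and for every learning rate below a threshold that depends only on the game, exactly one of two things happens. Either the iterates converge to a \emph{Nash equilibrium (NE)} at a linear rate, or the regrets of both players tend to $-\infty$, so that the average play is a \emph{strong coarse correlated equilibrium (CCE)} from some round on. With constants that depend on the game and the learning rate, $O(\log(1/\epsilon))$ rounds suffice to reach an $\epsilon$-approximate NE or a strong CCE. The earlier dichotomy of this kind covers all bimatrix games, but needs $\mathrm{poly}(1/\epsilon)$ rounds and a learning rate that vanishes with $\epsilon$.

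Second, over all bimatrix games, the convergence of OGD is \emph{undecidable}. Fix any rational learning rate, however small, and run OGD in exact arithmetic from the uniform strategies. No algorithm can tell from the payoff matrices whether the players reach a strict pure NE in finite time or both have regret $-\Omega(T)$. This holds with a fixed number of actions.
\end{abstract}

\section{Introduction}

Optimistic learning algorithms are well understood in zero-sum games. If both players run optimistic gradient descent (OGD) over polytopes with a small constant learning rate, their strategies converge to a Nash equilibrium (NE) at a linear rate~\cite{WLZL21}. In general-sum games the same algorithm may cycle. The usual guarantee is then that the average play approaches the set of coarse correlated equilibria (CCE) at a polynomial rate.

Anagnostides, Farina, Panageas and Sandholm~\cite{AFPS22} found that cycling has a benefit. They considered optimistic mirror descent (OMD) with a smooth regularizer and learning rate $\eta=\Theta(\epsilon^2)$. Within $O(\epsilon^{-8})$ rounds of a bimatrix game, either some iterate is an $\epsilon$-approximate NE, or both players have negative regret. In the second case the average play is a \emph{strong} CCE, in which every deviation loses $\Omega(\epsilon^6)$.

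Since the learning rate shrinks with $\epsilon$, that theorem concerns a different dynamical system at each accuracy. For one fixed run, it leaves open that the players linger near an equilibrium without converging, while one of them accumulates positive regret. It also does not say which outcome a given game produces. Two of the open problems in~\cite{AFPS22} address these gaps. Does the dichotomy hold at a learning rate independent of $\epsilon$? And can one characterize the bimatrix games in which the iterates converge?

We answer the first question positively for all games with finitely many equilibria, and hence for almost all normal-form games. For the second, we prove that no algorithmic characterization exists.

\subsection{Our Contributions}

Our first result describes every trajectory of OGD at a single learning rate.

\begin{theorem}[Abridged; Full Version in Theorem~\ref{thm:exact}]\label{thm:intro1}
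For every nondegenerate normal-form bimatrix game there is $\eta_0>0$ such that, under OGD with any learning rate $\eta\le\eta_0$ and any initialization, exactly one of the following holds.
\begin{itemize}
\item The iterates converge to a Nash equilibrium at a linear rate.
\item The regrets of both players tend to $-\infty$.
\end{itemize}
Moreover, within $O(\log(1/\epsilon))$ rounds, either an iterate is an $\epsilon$-approximate NE, or the average play has become a strong CCE and remains one forever. The hidden constant depends on the game and on $\eta$.
\end{theorem}

Thus, in almost every bimatrix game, unmodified OGD with a small learning rate produces a CCE exponentially fast, either as an iterate or as the average. Behind this is a regret bound (Theorem~\ref{thm:regret}) for OMD with smooth regularizers over polytopes. If the game has finitely many equilibria and $\eta$ is small enough, then \emph{each} player satisfies
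\[
\reg^T\le O(1/\eta)-\Omega(\eta)\sum_{t=1}^T \dist\big((x^t,y^t),\mathrm{NE}\big)^2\qquad\text{for all }T .
\]
In particular, regret is bounded above uniformly in $T$. For these games the bound also improves the strength $\epsilon^6$ and horizon $\epsilon^{-8}$ of~\cite{AFPS22} to $\epsilon^2$ and $\epsilon^{-2}$, for all $\epsilon$ at once. There is a price: our constants, including $\eta_0$, depend on the conditioning of the game, and we give no polynomial bound on them.

Our second result concerns predicting the outcome.

\begin{theorem}[Abridged; Full Version in Theorem~\ref{thm:undec}]\label{thm:intro2}
There are absolute constants $N_1,N_2$ such that the following problem is undecidable for every rational $\eta>0$. The input is a rational $N_1\times N_2$ bimatrix game whose matrices have spectral norm at most $1$. Both players run OGD with learning rate $\eta$ from the uniform strategies. Decide, under the promise that one of the two holds, whether
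\begin{itemize}
\item the iterates reach a strict pure Nash equilibrium in finite time; or
\item the iterates do not converge, and both players have regret $-\Omega(T)$.
\end{itemize}
\end{theorem}

So no computable condition on the payoff matrices captures last-iterate convergence. This is not an effect of large steps, since $\eta$ may be arbitrarily small relative to the payoffs. We do not claim that the games in Theorem~\ref{thm:intro2} meet the hypotheses of Theorem~\ref{thm:intro1}; we verify their two outcomes directly.

\subsection{Further Related Work}

\paragraph{Nash or Strong CCE}
A version of the dichotomy for the \emph{sum} of the regrets appears in~\cite{APFS22}. The passage to individual regrets in~\cite{AFPS22} rests on a lemma that compares the movements of the two players. Our Lemma~\ref{lem:balance} starts from the same one-step inequality and adds a correction to the potential. Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ25} compute an $\epsilon$-approximate NE or an $\Omega(\epsilon^6)$-strong CCE in time polynomial in $\log(1/\epsilon)$. Their algorithm is a centralized ellipsoid method and needs no nondegeneracy.

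\paragraph{Regret in Games}
The general analysis of optimistic methods gives regret $O(T^{1/4})$~\cite{SALS15}. Polylogarithmic~\cite{DFG21} and horizon-independent~\cite{Ha26} bounds are known for optimistic Hedge, and horizon-independent bounds are also known for specially designed algorithms~\cite{LFO26,ALM26}. These hold in all finite games. They do not apply to OGD, and they do not show that regret becomes negative.

\paragraph{Last-Iterate Convergence}
Error bounds are a classical route to linear rates in monotone problems~\cite{Tse95,WLZL21}. Spectral analyses of optimistic methods appear in~\cite{DP18}, in~\cite{MR22} for unconstrained general-sum bilinear games, and in~\cite{HS26} for optimistic exponential weights in bimatrix games. Our local Lemma~\ref{lem:local} is of this standard kind. What is new is the global statement that every other trajectory has unboundedly negative regret for both players.

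\paragraph{Computation by Dynamics}
Piecewise affine maps and recurrent networks can simulate Turing machines~\cite{Moo90,KCG94,SS95}, and we use the stack encoding of Siegelmann and Sontag~\cite{SS95}. The closest result in games is by Andrade, Frongillo and Piliouras~\cite{AFP23}, who prove Turing completeness of the continuous-time replicator dynamics. Discretizing a flow introduces errors, so that result does not settle the infinite-horizon behavior of an algorithm with a fixed step. Chatziafratis, Roughgarden and Wang~\cite{CRW19} simulate polynomial-space computations by online gradient descent on a repeated training sequence. In a game no such sequence is supplied, and the players must generate their own clock. Oscillators inside games are also used in~\cite{DEEK26}, to prove regret lower bounds for optimistic Hedge.

\section{Preliminaries}

\paragraph{Notation and Conventions}
Vector norms are Euclidean and matrix norms are spectral. We write $\Pi$ for Euclidean projection and $u_+=\max\{u,0\}$.

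\subsection{Bimatrix Games}

The players choose $x\in\cX$ and $y\in\cY$, where $\cX,\cY$ are polytopes in the unit ball, and receive $x^\top Ay$ and $x^\top By$. We normalize $\|A\|,\|B\|\le1$. Put $z=(x,y)$, $\cZ=\cX\times\cY$ and $F(z)=(Ay,B^\top x)$. A pair $z$ is an \emph{$\epsilon$-approximate NE} if neither player can gain more than $\epsilon$ by deviating. We write $\cZ^*$ for the set of exact equilibria. Every $z\in\cZ$ is a $3\dist(z,\cZ^*)$-approximate NE.

The game is in \emph{normal form} if $\cX,\cY$ are simplices. It is then \emph{nondegenerate} if no mixed strategy with support size $k$ has more than $k$ pure best responses. Lebesgue-almost every game is nondegenerate. A nondegenerate game has finitely many equilibria, and in each of them the pure best responses are exactly the actions in the support~\cite{vS02}.

We use the following error bound, which requires no monotonicity.

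\begin{proposition}[\cite{Rob81,LT92}]\label{prop:eb}
For every bimatrix game there is $\kappa\ge1$ such that $\dist(z,\cZ^*)\le\kappa\|z-\Pi_{\cZ}(z+F(z))\|$ for all $z\in\cZ$.
\end{proposition}

The cited results give this whenever the residual on the right is below a positive threshold. It extends to all of $\cZ$ because $\cZ$ is bounded.

\subsection{Optimistic Regret Minimization}

Each player has a regularizer that is $1$-strongly convex and has a $G$-Lipschitz gradient, with $G\ge1$. Let $\cR$ be the regularizer of player $\cX$, with Bregman divergence $D_\cR$, and let $u^t=Ay^t$. Starting from any $x^0=\hx^0\in\cX$, \emph{OMD} sets
\[
x^t=\arg\max_{x\in\cX}\Big\{\ip{x}{u^{t-1}}-\tfrac1\eta D_\cR(x\,\|\,\hx^{t-1})\Big\},\qquad
\hx^t=\arg\max_{x\in\cX}\Big\{\ip{x}{u^{t}}-\tfrac1\eta D_\cR(x\,\|\,\hx^{t-1})\Big\}.
\]
Player $\cY$ does the same with the utilities $B^\top x^t$. We call $z^t$ the \emph{primary} and $\hz^t$ the \emph{secondary} sequence. \emph{OGD} is the Euclidean case:
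\begin{equation}\tag{OGD}
z^t=\Pi_\cZ\big(\hz^{t-1}+\eta F(z^{t-1})\big),\qquad \hz^t=\Pi_\cZ\big(\hz^{t-1}+\eta F(z^{t})\big).
\end{equation}
The regret of player $\cX$ is $\reg_\cX^T=\max_{x\in\cX}\sum_{t=1}^T\ip{x-x^t}{u^t}$.

\begin{proposition}[RVU bound~\cite{RS13,SALS15}]\label{prop:rvu}
With $\Omega_\cR=\max_xD_\cR(x\,\|\,\hx^0)\le2G$,
\[
\reg_\cX^T\le\frac{\Omega_\cR}{\eta}+\eta\sum_{t=1}^T\|u^t-u^{t-1}\|^2-\frac1{4\eta}\sum_{t=1}^T\Big(\|x^t-\hx^t\|^2+\|x^t-\hx^{t-1}\|^2\Big).
\]
\end{proposition}

\subsection{Strong Coarse Correlated Equilibria}

A distribution over strategy pairs is an \emph{$\epsilon$-strong CCE} if each player loses at least $\epsilon$ in expectation by switching to any fixed strategy~\cite{AFPS22}. It is \emph{strong} if this holds for some $\epsilon>0$; in particular, it is then an exact CCE. The \emph{average play} is the uniform distribution on $z^1,\dots,z^T$. By definition it is an $\epsilon$-strong CCE exactly when both regrets are at most $-\epsilon T$.

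\section{The Dichotomy at a Fixed Learning Rate}\label{sec:dich}

This section presents the steps toward Theorem~\ref{thm:intro1}. The proofs are in Appendix~\ref{app:dich}. Define
\[
a_t=\|x^t-\hx^{t-1}\|+\|x^t-\hx^t\|,\qquad b_t=\|y^t-\hy^{t-1}\|+\|y^t-\hy^t\|,
\]
and let $\Sigma_\cX^T=\sum_{t=1}^Ta_t^2$ and $\Sigma_\cY^T=\sum_{t=1}^Tb_t^2$. We measure the distance to equilibrium by
\[
d_t=\min_{z^*\in\cZ^*}\big(\|z^t-z^*\|+\|\hz^t-z^*\|\big).
\]
First, the error bound shows that slow movement occurs only near equilibria.

\begin{lemma}\label{lem:dist}
Under OMD with $\eta\le1$, we have $d_t\le\kappa_1(a_t+b_t)/\eta$, where $\kappa_1=5\kappa G$.
\end{lemma}

The main step is that the two path lengths are comparable, with a constant independent of $\eta$.

\begin{lemma}[Quadratic Balance]\label{lem:balance}
Suppose that $\cZ^*$ is finite. There is $\kappa_2\ge1$, depending only on the game and $G$, such that under OMD with any $\eta\le1$, and for all $T$,
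\[
\Sigma_\cX^T\le\kappa_2(\eta+\Sigma_\cY^T)\qquad\text{and}\qquad\Sigma_\cY^T\le\kappa_2(\eta+\Sigma_\cX^T).
\]
\end{lemma}

The movement of player $\cX$ raises its own utility, and only the movement of $\cY$ can undo this gain. That effect is of first order in $\|y^t-y^{t-1}\|$, which is why~\cite{AFPS22} needs $\eta$ to shrink with $\epsilon$. We subtract from the utility a function of $y$ alone that cancels the first-order effect at every equilibrium. What remains is of order $d_t\|y^t-y^{t-1}\|$, which is quadratic in the movements by Lemma~\ref{lem:dist}.

\begin{theorem}[Regret Decreases with the Distance to Equilibrium]\label{thm:regret}
Suppose that $\cZ^*$ is finite. There are $\eta_0,c>0$, depending only on the game and $G$, such that under OMD with $\eta\le\eta_0$ and any initialization,
\[
\max\{\reg_\cX^T,\reg_\cY^T\}\le\frac{2G}{\eta}+1-c\eta\sum_{t=1}^Td_t^2\qquad\text{for all }T.
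\]
Moreover, either $z^t$ converges to a Nash equilibrium or both regrets tend to $-\infty$.
\end{theorem}

If none of the first $T$ iterates is an $\epsilon$-approximate NE, then $d_t\ge\epsilon/3$ throughout. The average play is then a $(c\eta\epsilon^2/18)$-strong CCE as soon as $T\ge54G/(c\eta^2\epsilon^2)$.

For exponential rates we also need the local behavior of OGD.

\begin{lemma}\label{lem:local}
Consider OGD in a nondegenerate normal-form game, with $\eta$ below a threshold that depends only on the game. There are $\delta,C>0$ and $\lambda\in(0,1)$, depending on the game and $\eta$, with the following property. If $d_t\le\delta$ for all $t\in[t_0,t_1]$, then $d_t\le C(\lambda^{t-t_0}+\lambda^{t_1-t})$ on that interval.
\end{lemma}

\begin{theorem}[Full Version of Theorem~\ref{thm:intro1}]\label{thm:exact}
For every nondegenerate normal-form game there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, there are $C',c'>0$ for which OGD satisfies the following from every initialization.
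\begin{enumerate}
\item Exactly one of these holds: $\|z^t-z^*\|=O(e^{-c't})$ for some $z^*\in\cZ^*$, with a prefactor that may depend on the initialization; or both regrets tend to $-\infty$.
\item For every $T$, either some $z^t$ with $t\le T$ is within $C'e^{-c'T}$ of a Nash equilibrium, or both regrets are at most $-1$ at every time $T'\ge T$.
\end{enumerate}
\end{theorem}

The next consequence is immediate. It applies, for example, to nondegenerate zero-sum games.

\begin{corollary}
In a nondegenerate normal-form game with no strong CCE, OGD with $\eta\le\eta_0$ converges to a Nash equilibrium at a linear rate from every initialization.
\end{corollary}

\section{Undecidability of Convergence}\label{sec:undec}

Fix a machine with two binary stacks whose halting problem is undecidable.

\begin{theorem}[Full Version of Theorem~\ref{thm:intro2}]\label{thm:undec}
There are absolute constants $N_1,N_2$ with the following property. For every rational $\eta>0$ there are $\epsilon_0>0$ and an algorithm that maps each input of the machine to a rational $N_1\times N_2$ game with $\|A\|,\|B\|\le1$. In this game, OGD with learning rate $\eta$ and uniform initialization behaves as follows.
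\begin{enumerate}
\item If the machine halts, then $z^t$ equals a fixed strict pure Nash equilibrium for all large $t$.
\item Otherwise $z^t$ does not converge, $z^t$ is not an $\epsilon_0$-approximate NE for any large $t$, and both regrets are at most $-\epsilon_0T$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch Proof]
There are three obstacles. A step of OGD is a tiny displacement, so it cannot perform a machine operation. The projection couples all of a player's actions. And errors cannot be tolerated, since the stacks are stored in ever finer digits.

We store each number as the difference between the masses of two actions that stay in the support. The projection does not disturb such differences. A \emph{gate} is a pair of actions of player $\cY$ that enters and leaves the support together. While it is open, it adds an affine function of the stored numbers to one register, in many small increments. One further action of player $\cX$ is clipped at zero and supplies the nonlinearity.

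A ring of gates forms the clock. The masses of nearby gates are integrated three times, which produces a smoothed quadratic spline, and the peak of this spline opens the gate. We choose the pulse first and then solve for the weights. This gives an exactly periodic rational orbit at arbitrarily small step sizes. The data are kept so small that they never change the round in which a gate opens or closes.

A short start-up phase leads from the uniform strategies onto this orbit. Halting excites an unstable coordination subgame, which then absorbs all the mass. Appendix~\ref{app:undec} contains the full proof.
\end{proof}

It follows that the time to reach equilibrium has no computable upper bound, even over games of this fixed size in which OGD does reach a strict pure NE. Given such a bound, one could decide halting by running OGD.

\section{Discussion and Open Problems}

At a small fixed learning rate in a nondegenerate game, OGD either converges linearly or lets both players outperform every fixed strategy by an unbounded amount. Over all bimatrix games, convergence cannot be predicted. Several questions remain.
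\begin{itemize}
\item Is $\eta_0$ inverse polynomial after a random perturbation of the payoffs?
\item Extensive-form games typically have continua of equilibria. For which of them does Theorem~\ref{thm:regret} hold?
\item Our simulation uses exact arithmetic and one initialization. Is it also undecidable whether OGD converges from every initialization? Does undecidability persist under the hypotheses of Theorem~\ref{thm:exact}?
\end{itemize}

\appendix

\section{Omitted Proofs from Section~\ref{sec:dich}}\label{app:dich}

We drop the superscript $T$ from the path lengths and set $a_0=b_0=0$. Since $\|y^t-y^{t-1}\|\le b_t+b_{t-1}$,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\|y^t-y^{t-1}\|^2\le4\Sigma_\cY .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $e=(\nabla\cR(\hx^t)-\nabla\cR(\hx^{t-1}))/\eta$, so that $\|e\|\le Ga_t/\eta$. By optimality, $Ay^t-e$ is normal to $\cX$ at $\hx^t$. Equivalently, $\hx^t=\Pi_\cX(\hx^t+Ay^t-e)$. Projections are nonexpansive, so
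\[
\|\hx^t-\Pi_\cX(\hx^t+A\hy^t)\|\le Ga_t/\eta+b_t .
\]
The symmetric bound holds for $\cY$. Proposition~\ref{prop:eb} gives $\dist(\hz^t,\cZ^*)\le2\kappa G(a_t+b_t)/\eta$. Finally, $d_t\le2\dist(\hz^t,\cZ^*)+a_t+b_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
If $(x,y)$ and $(x',y)$ are equilibria, so is every point on the segment between them. As $\cZ^*$ is finite, distinct equilibria therefore have distinct $y$-components. Let $\chi$ be a smooth function that equals $1$ near the origin and has sufficiently small support. Then
\[
\Psi(y)=\sum_{(x^*,y^*)\in\cZ^*}\chi(y-y^*)\,\ip{A^\top x^*}{y-y^*}
\]
satisfies $\nabla\Psi(y^*)=A^\top x^*$ at every equilibrium. Let $H$ be a Lipschitz constant of $\nabla\Psi$. Comparing with the equilibrium that attains $d_t$ gives
\begin{equation}\label{eq:cancel}
\|A^\top x^t-\nabla\Psi(y^t)\|\le(1+H)d_t .
\end{equation}

As in~\cite{AFPS22}, strong concavity of the two OMD objectives yields
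\begin{align}
\ip{x^t-\hx^{t-1}}{u^{t-1}}-\tfrac1\eta D_\cR(x^t\|\hx^{t-1})&\ge\tfrac1{2\eta}\|x^t-\hx^{t-1}\|^2,\label{eq:opt1}\\
\ip{\hx^t-x^t}{u^t}-\tfrac1\eta D_\cR(\hx^t\|\hx^{t-1})+\tfrac1\eta D_\cR(x^t\|\hx^{t-1})&\ge\tfrac1{2\eta}\|\hx^t-x^t\|^2.\notag
\end{align}
Add these and write $\Delta_t=y^t-y^{t-1}$. We obtain
\[
\frac{a_t^2}{4\eta}\le\ip{\hx^t}{u^t}-\ip{\hx^{t-1}}{u^{t-1}}-\ip{A^\top x^t}{\Delta_t}.
\]
Now put $\Phi_t=\ip{\hx^t}{u^t}-\Psi(y^t)$. Smoothness gives $\Psi(y^t)-\Psi(y^{t-1})\le\ip{\nabla\Psi(y^t)}{\Delta_t}+\frac H2\|\Delta_t\|^2$. Together with \eqref{eq:cancel}, this implies
\[
\frac{a_t^2}{4\eta}\le\Phi_t-\Phi_{t-1}+\frac H2\|\Delta_t\|^2+(1+H)d_t\|\Delta_t\| .
\]
Sum over $t$, and apply Lemma~\ref{lem:dist}, \eqref{eq:path} and Cauchy--Schwarz:
\[
\Sigma_\cX\le8\eta\big(1+\max_\cY|\Psi|\big)+8H\Sigma_\cY+8(1+H)\kappa_1\big(\sqrt{\Sigma_\cX}+\sqrt{\Sigma_\cY}\big)\sqrt{\Sigma_\cY}.
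\]
The cross term is at most $\Sigma_\cX/2+32(1+H)^2\kappa_1^2\Sigma_\cY$. Rearranging proves the first inequality, and the second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Assume $64\kappa_2\eta^2\le1$. By Proposition~\ref{prop:rvu}, \eqref{eq:path} and Lemma~\ref{lem:balance},
\[
\reg_\cX^T\le\frac{2G}\eta+4\eta\Sigma_\cY-\frac{\Sigma_\cX}{8\eta}\le\frac{2G}\eta+\frac1{16}-\frac{\Sigma_\cX}{16\eta}.
\]
By Lemmas~\ref{lem:dist} and~\ref{lem:balance},
\[
\eta^2\sum_{t=1}^Td_t^2\le2\kappa_1^2(\Sigma_\cX+\Sigma_\cY)\le2\kappa_1^2(1+\kappa_2)(\Sigma_\cX+\eta).
\]
This proves the bound for $\cX$ with $c=1/(32\kappa_1^2(1+\kappa_2))$. The bound for $\cY$ is symmetric.

If $\sum_td_t^2=\infty$, both regrets tend to $-\infty$. Otherwise $d_t\to0$. Inequality \eqref{eq:opt1} and $\|u^{t-1}\|\le1$ give $\|x^t-\hx^{t-1}\|\le\eta$, and likewise for $\cY$. So the equilibria that attain $d_{t-1}$ and $d_t$ are within $d_{t-1}+2\eta+d_t$ of each other. Take $2\eta_0$ below the minimum distance between equilibria. Then this equilibrium is eventually constant, and $z^t$ converges to it.
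\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $z^*\in\cZ^*$. Let $E$ be the space of pairs of zero-sum vectors supported on the supports of $x^*$ and $y^*$. Actions outside these supports are strictly worse than those inside. Hence
\[
\Pi_\cZ(z^*+\eta F(z^*)+v)=z^*+\Pi_Ev\qquad\text{for all small }v.
\]
In the coordinates $w=z-z^*$ and $\widehat w=\hz-z^*$, a step of OGD near $z^*$ is therefore the linear map
\[
\mathcal M:\quad w'=\Pi_E(\widehat w+\eta Fw),\qquad\widehat w'=\Pi_E(\widehat w+\eta Fw').
\]
Let $J$ be the restriction of $\Pi_EF$ to $E$. It is invertible, since $Jv=0$ makes $z^*+v$ an equilibrium for small $v\in E$, and $\cZ^*$ is finite.

We claim that $\mathcal M$ has no eigenvalue $\xi=e^{i\vartheta}$ when $\eta$ is small. An eigenvector would lie in the complexification of $E\times E$. It would satisfy $\widehat w=(\xi-\eta J)w$, so $w\ne0$, and $\xi(\xi-1)w=(2\xi-1)\eta Jw$. Thus
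\[
\eta\nu=\frac{\xi(\xi-1)}{2\xi-1}
\]
for an eigenvalue $\nu\neq0$ of $J$. This forces $0<|\xi-1|\le3\eta$, so we may take $\vartheta$ small and nonzero. The right side is $i\vartheta+\vartheta^2/2+O(|\vartheta|^3)$, and hence $0<\operatorname{Re}\nu\le\eta|\nu|^2$. There are finitely many equilibria and eigenvalues $\nu$, so this is impossible for small $\eta$.

Choose $\delta$ so small that a state within $\delta$ of an equilibrium evolves by $\mathcal M$ and cannot move within $\delta$ of another equilibrium in one step. On $[t_0,t_1]$ the orbit then follows a single map $\mathcal M$. Its stable component decays geometrically forward from $t_0$. Its unstable component decays geometrically backward from $t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\sum_td_t^2=\infty$, both regrets tend to $-\infty$. Otherwise $z^t$ converges to some $z^*\in\cZ^*$, as shown above, and $d_t\le\delta$ from some $t_0$ on. Letting $t_1\to\infty$ in Lemma~\ref{lem:local} gives the linear rate. In that case $\sum_t\ip{x^*-x^t}{u^t}$ converges, so $\reg_\cX^T$ is bounded below. The two alternatives are thus exclusive.

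For the second part, let $R=(2/\eta+2)/(c\eta)$. If $\sum_{t\le T}d_t^2\ge R$, then Theorem~\ref{thm:regret} with $G=1$ bounds both regrets by $-1$ at all times $T'\ge T$. Otherwise at most $R/\delta^2$ of the first $T$ rounds have $d_t>\delta$. Some interval of at least $T/(R/\delta^2+1)-1$ rounds then has $d_t\le\delta$ throughout. Apply Lemma~\ref{lem:local} at its midpoint, and enlarge $C'$ to cover small $T$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:undec}}\label{app:undec}

We work with learning rate $1$ and construct matrices of norm $O(\ell^{-1/2})$, where $\ell$ is a large perfect square. Dividing them by $\eta$ gives a game with the same iterates at learning rate $\eta$. Its norms are at most $1$ once $\ell$ is large.

All parameters are rational. They are chosen in this order: the program, which fixes $N=\max\{N_1,N_2\}$; constants $s,\iota,M$; then $\ell$; then $\theta$; and last the data scale $\sigma\le1/\ell$. Asymptotic notation refers to $\ell\to\infty$ and is uniform in $\theta$, $\sigma$ and the input of the machine. Notation is local to this appendix.

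\subsection{Programs}

A \emph{program} acts on real registers $p_i$ and one nonnegative register $r$. It is a finite list of instructions of the forms
\[
p_i\leftarrow p_i+\Lambda,\qquad r\leftarrow(r+\Lambda)_+,
\]
where $\Lambda$ is a rational affine function of the registers other than the target. We may assume that the machine does not start in its halting state, and that it moves from that state to an idle state where it stays.

\begin{lemma}\label{lem:program}
There are a rational encoding of machine configurations and a program that performs one machine step, such that all register values stay bounded by an absolute constant.
\end{lemma}

\begin{proof}
Following~\cite{SS95}, encode the control state by indicator bits, and a stack $w_1w_2\cdots$ by $p=\sum_i(2w_i+1)4^{-i}$. Write $[u]=u_+-(u-1)_+$. The top bit is $[4p-2]$, and $[4p]$ indicates a nonempty stack. Pushing $w$ gives $(p+2w+1)/4$, and popping gives $4p-2[4p-2]-1$. For a bit $w$ and $v\le1$ we have $(v+w-1)_+=wv_+$. This implements conjunctions and the choice among transitions. So a machine step is a fixed circuit of affine maps and positive parts, with all values bounded by a constant $R$.

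Keep $r=0$ between the following operations. An affine node is written into a zero register by one instruction. A node $\Lambda_+$ is written into a zero register $p$ by
\[
r\leftarrow(r+\Lambda)_+,\qquad p\leftarrow p+r,\qquad r\leftarrow(r-R)_+ .
\]
A register $p$ is erased by
\[
r\leftarrow(r+p+R)_+,\qquad p\leftarrow p+R-r,\qquad r\leftarrow(r-2R)_+ .
\]
Evaluate the circuit in scratch registers, erase the old configuration, copy in the new one, and erase the scratch registers.
\end{proof}

Append one instruction that adds the halting bit to a new register $h_\cX$, which no instruction reads. Number the instructions $1,\dots,K-1$, padding so that $K\ge8$. Multiply all constant terms by $\sigma$, so that the program acts on $\sigma$ times the encoding. Let $\Lambda_k$ be the resulting affine function in instruction $k$, and put $\Lambda_0=0$.

\subsection{The Clock}

An unconstrained coordinate $v$ with utility sequence $D$ evolves under OGD by
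\begin{equation}\label{eq:free}
\widehat v^{\,t}=\widehat v^{\,t-1}+D^t,\qquad v^t=\widehat v^{\,t-1}+D^{t-1}.
\end{equation}
If everything vanishes in the far past, then $v=\cI D$, where $(\cI D)(t)=\sum_{u<t}D(u)+D(t-1)$.

Let $s>0$, $\theta\in[1,1+1/\ell]$ and $Q(t)=\frac s\ell(\theta-t^2/\ell^2)$. Define a pulse that vanishes in the far past by
\begin{equation}\label{eq:pulse}
\widehat P(t)=\big(\widehat P(t-1)+Q(t)\big)_+,\qquad P(t)=\big(\widehat P(t-1)+Q(t-1)\big)_+ .
\end{equation}
By Riemann sums, $P(t)/s$ and $\widehat P(t)/s$ converge uniformly, as functions of $\upsilon=t/\ell$, to $\frac13(\upsilon+1)^2(2-\upsilon)\mathbf 1_{[-1,2]}(\upsilon)$. Both sequences vanish for $|t|\ge3\ell$. The mass $\mu=\sum_tP(t)$ is $(9/4+o(1))s\ell$, and the centroid of $P$ is $(4/5+o(1))\ell$.

For $|t|\le4\ell$, each argument of $(\cdot)_+$ in \eqref{eq:pulse} is one of finitely many nonempty sums of values of $Q$. Each such sum is strictly increasing in $\theta$. We choose a rational $\theta$ for which none is zero, and let $\delta_0>0$ be the least of their absolute values.

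\begin{lemma}\label{lem:clock}
Let $L=20\ell$. For large $\ell$ there are rationals $c_j=O(1)$, $j\in\{-3,-2,-1,1,2\}$, such that
\[
f_i(t)=\ell^{-i}\sum_jc_j(\cI^iP)(t-jL)\quad(i=1,2,3),\qquad W(t)=Q(0)+\frac{2s}\mu\big(f_3(t)-f_3(0)\big)
\]
have the following properties.
\begin{enumerate}
\item[(a)] Each $f_i$ vanishes for $|t|\ge4L$. Also $|f_i|,P,\widehat P\le C_0s$ for an absolute integer constant $C_0$.
\item[(b)] For $|t|\le L/2$, we have $f_1(t)=-\mu/\ell$ and $W(t)=Q(t)$.
\item[(c)] For $|t|\ge L/2$, we have $W(t)\le-90s/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\cI$ is a convolution with generating function $(2w-w^2)/(1-w)$. So for $t\ge4\ell$, $\cI^iP(t)$ is a polynomial of degree $i-1$ in $t$, with
\[
\cI P(t)=\mu,\qquad\cI^3P(t)=\tfrac\mu2(t-\bar t)^2+\text{const}.
\]
Here $\bar t$ is the centroid of $P$ minus $3/2$. Put $e=\bar t/L$, which lies in $[0,1/7]$ for large $\ell$, and set
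\[
(c_{-3},c_{-2},c_{-1},c_1,c_2)=(3e,\;1-7e,\;-2+4e,\;2+e,\;-1-e).
\]
Direct calculation gives
\[
\sum_jc_j=\sum_jjc_j=\sum_jj^2c_j=0,\qquad\sum_{j<0}c_j=-1,\qquad\sum_{j<0}jc_j=e .
\]
The first three identities show that $f_i(t)=0$ for $t\ge4L$. For $t\le-4L$ every term is zero. In between, the kernel of $\cI^i$ is $O(\ell^{i-1})$, which proves (a).

For $|t|\le L/2$, the terms with $j>0$ vanish and those with $j<0$ are in their polynomial range. Hence $f_1(t)=-\mu/\ell$. Since $\sum_{j<0}c_j(jL+\bar t)=0$, we also get $f_3(t)=f_3(0)-\mu t^2/(2\ell^3)$. This proves (b).

The kernel of $\cI^3$ at $n\ge0$ is $n^2/2+O(n+1)$. So for $|t|\le4L$,
\[
f_3(t)=\frac{L^2}{2\ell^3}\sum_uP(u)\,Z\Big(\frac{t-u}L\Big)+O(s/\ell),\qquad Z(\upsilon)=\sum_jc_j(\upsilon-j)_+^2 .
\]
The derivative $Z'$ is piecewise linear. At the knots $-3,-2,-1,1,2$ it takes the values $0$, $6e$, $2-2e$, $-2-2e$, $0$. Thus $Z$ is nondecreasing up to $-e$ and nonincreasing afterward. Since $P$ is supported on $|u|<3\ell$, the main term is nonincreasing for $t\ge L/2$ and nondecreasing for $t\le-L/2$. Therefore $W(t)\le Q(L/2)+O(s/\ell^2)$ for $|t|\ge L/2$. As $Q(L/2)=(\theta-100)s/\ell$, this proves (c).
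\end{proof}

Set $s=1/(16NC_0)$. We also count the rounds for which the pulse has been positive:
\[
\widehat\rho(t)=(\widehat\rho(t-1)+1)\mathbf 1\{\widehat P(t)>0\},\qquad\rho(t)=(\widehat\rho(t-1)+1)\mathbf 1\{P(t)>0\}.
\]
Then $\Gamma=\sum_t\rho(t)=\Theta(\ell^2)$.

\subsection{The Game}

It suffices to give the payoff of each action as an affine function of the opponent's strategy. Constant terms are allowed because that strategy sums to one. There are four kinds of components.
\begin{itemize}
\item A \emph{variable} $v$ is a pair of actions $v^\pm$ with payoffs $\pm D_v$; we call $D_v$ its \emph{drive}. Its value is half the mass of $v^+$, minus half the mass of $v^-$, plus an \emph{offset} $o_v\in[-1,1]$. Player $\cX$ has the variables $p_i$, $h_\cX$, and $\alpha_k,\gamma_k$ for $k\in\mathbb Z_K$. Player $\cY$ has the variables $h_\cY$ and $\beta_k$. Let $n_\cX,n_\cY$ be the numbers of variable actions. Put $\omega_\cX=n_\cX/(n_\cX+1)$ and $\omega_\cY=n_\cY/(n_\cY+2)$.
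\item The \emph{rectifier} is an action of $\cX$ with mass $r$ and payoff $D_r/\omega_\cX$.
\item The \emph{fuse} is an action of $\cX$ with mass $\zeta$ and payoff $-\ell^{-1/2}$.
\item \emph{Gate} $k\in\mathbb Z_K$ is a pair of actions of $\cY$ with masses $g_k\pm q_k$ and payoffs $\phi_k\pm\psi_k$. It is \emph{closed} if both masses are zero.
\end{itemize}
For a register $v$, let $j_v=\frac{\ell}{\iota\Gamma}\sum_kq_k$, where the sum is over the instructions $k$ with target $v$. The payoffs are given by
\begin{gather*}
D_{\alpha_k}=\frac1\ell\sum_jc_jg_{k+j},\qquad D_{\beta_k}=\frac{\alpha_k}\ell,\qquad D_{\gamma_k}=\frac{\beta_k}\ell,\\
\phi_k=\frac1{\omega_\cY}\Big(Q(0)+\frac{2s}\mu\big(\gamma_k-f_3(0)\big)\Big)-\frac{20N^2}{\sqrt\ell}\,\zeta,\qquad\psi_k=\frac{\iota\Lambda_k}\ell,\\
D_{p_i}=j_{p_i},\qquad D_r=j_r-\frac{g_0}\mu,\qquad D_{h_\cX}=j_{h_\cX}+mh_\cY,\qquad D_{h_\cY}=mh_\cX .
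\end{gather*}
Choose $\iota>0$ so that $|\psi_k|\le s/\ell$ for all strategies and offsets. Apart from the two fuse terms and the terms containing $m$, every payoff is then at most $C_1/\ell$ in absolute value, for an integer constant $C_1$. Finally set
\[
M=96NC_1,\qquad\xi_+=1+\frac M\ell,\qquad m=\frac{\xi_+(\xi_+-1)}{2\xi_+-1},\qquad\xi_-=\frac m{\xi_+}.
\]
Then $M/(2\ell)\le m\le M/\ell$, and $\xi_\pm$ are the roots of $\xi^2-(1+2m)\xi+m$.

The number of actions is an absolute constant. All coefficients are rational, and all are $O(1/\ell)$ except the fuse terms, which are $O(\ell^{-1/2})$. Only the offsets will depend on the input.

\subsection{A Single Projection}

Both updates of OGD have the form $x'=\Pi(x+u)=(x+u-\tau\mathbf 1)_+$, where the threshold $\tau$ makes the masses sum to one. Conservation of mass gives
\begin{equation}\label{eq:tau}
\tau\le\max_iu_i,\qquad\tau\ge\operatorname{mean}_iu_i,\qquad\tau\ge\min_{i:\,x_i>0}u_i .
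\end{equation}
Call a strategy \emph{safe} if every variable action has mass at least $1/(4N)$.

\begin{lemma}\label{lem:step}
For large $\ell$, an update from a safe strategy has the following properties.
\begin{enumerate}
\item[(a)] Each variable increases by its drive. The average mass of its two actions changes by $-\tau\ge-O(1/\ell)$.
\item[(b)] If $\zeta=0$, then $\zeta'=0$ and $r'=(r+D_r)_+$.
\item[(c)] If all gate actions have payoff at most $-v<0$, then their total mass becomes zero or falls by at least $v/2$.
\item[(d)] Suppose that $|\phi_k|=O(1/\ell)$, that every other gate is closed and has payoffs at most $-|\phi_k|$, and that $|g_k+\omega_\cY\phi_k|>|q_k+\psi_k|$. Then the other gates stay closed, and
\[
g_k'=(g_k+\omega_\cY\phi_k)_+,\qquad q_k'=(q_k+\psi_k)\mathbf 1\{g_k'>0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Drives are $O(1/\ell)$, and $\tau\le O(1/\ell)$ by \eqref{eq:tau}. So no variable action is clipped. Note also that the payoffs of the variable actions sum to zero.

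(b) The fuse has the lowest payoff, so it stays at zero by \eqref{eq:tau}. Let $u_r=D_r/\omega_\cX$. If $r'>0$, then $\tau=u_r/(n_\cX+1)$ and $r'=r+D_r$. If $r'=0$, then $\tau=-r/n_\cX$ and $r+u_r\le\tau$, which says that $r+D_r\le0$.

(c) The total gate mass changes by $n_\cY\tau$. If $i\ge1$ gate actions are positive afterward, this change is at most $-i(v+\tau)$. Hence $n_\cY\tau\le-n_\cY iv/(n_\cY+i)\le-v/2$.

(d) If $g_k+\omega_\cY\phi_k>0$, take $\tau=2\phi_k/(n_\cY+2)$. Both actions of gate $k$ are then positive, with the stated values. Otherwise take $\tau=-2g_k/n_\cY$. Both actions are then clipped, because $g_k+\phi_k-\tau=(g_k+\omega_\cY\phi_k)/\omega_\cY<-|q_k+\psi_k|$. In each case $|\tau|\le|\phi_k|$, so the other gates are clipped and the variable actions are not. The masses sum to one, so $\tau$ is the true threshold.
\end{proof}

\subsection{Start-Up}

Define the \emph{nominal orbit} of the clock, which has period $KL$, by
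\[
(g_k,\alpha_k,\beta_k,\gamma_k)(t)=\sum_{n\equiv k\ (\mathrm{mod}\ K)}(P,f_1,f_2,f_3)(t-nL).
\]
Its secondary values are given by \eqref{eq:free} and \eqref{eq:pulse}. Since $K\ge8$, at most one term of the sum is nonzero at any time. By construction, $\alpha_k,\beta_k,\gamma_k$ satisfy \eqref{eq:free} with their drives. Put $S^t=h_\cX^t+h_\cY^t$ and $U^t=S^{t+1}-\xi_-S^t$.

\begin{lemma}\label{lem:boot}
Let $T_0=3\sqrt\ell$. From the input of the machine one can compute rational offsets such that OGD, started from the uniform strategies, satisfies $U^{T_0}=0$ and the following at round $T_0$, in both sequences.
\begin{itemize}
\item The fuse has mass zero and all gates are closed.
\item The clock is in its nominal state for time $-L/2$.
\item The registers $p_i$ hold $\sigma$ times the initial configuration.
\end{itemize}
Moreover, every variable is then within $O(\ell^{-1/2})$ of its offset, the offsets of $h_\cX,h_\cY$ are $O(\ell^{-1/2})$, and every variable action has mass at least $1/N-O(\ell^{-1/2})$.
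\end{lemma}

\begin{proof}
For any offsets, Lemma~\ref{lem:step}(a) and induction show two things up to round $T_0+1$. Every variable stays within $O(\ell^{-1/2})$ of its offset. Every variable action keeps mass at least $1/N-O(\ell^{-1/2})$, so the strategies are safe.

Set $o_{h_\cY}=0$, and let $o$ be the vector of the other offsets. Let $\mathcal T(o)$ list the secondary values of the corresponding variables at round $T_0$, with $U^{T_0}$ in place of the value of $h_\cX$. Then $\|\mathcal T(o)-o\|_\infty\le C_2\ell^{-1/2}$ for an integer constant $C_2$. Let $o^*$ be the desired value of $\mathcal T$. The continuous map $o\mapsto o^*+o-\mathcal T(o)$ sends the cube of radius $C_2\ell^{-1/2}$ about $o^*$ into itself. By Brouwer's theorem, $\mathcal T(o)=o^*$ has a solution in this cube.

The offsets enter the payoffs only through additive constants, and simplex projection is piecewise affine over the rationals. So the solutions in the cube form a finite union of rational polytopes. A rational solution therefore exists, and enumeration finds one. Fix it.

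By Lemma~\ref{lem:clock}(c), throughout start-up the gate payoffs are negative even without the fuse term. The fuse loses at most $2\ell^{-1/2}$ per update, so $\zeta\ge1/(2N)$ during the first $\sqrt\ell/(4N)$ rounds. In those rounds all gate payoffs are at most $-10N\ell^{-1/2}$. By Lemma~\ref{lem:step}(c), all gates are closed after $\sqrt\ell/(5N)+2$ rounds, and they stay closed. The mean payoff of $\cX$ is at least $-\ell^{-1/2}/2$. By \eqref{eq:tau}, the fuse therefore loses at least $\ell^{-1/2}/2$ per update until it is empty, which happens by round $2\sqrt\ell$.

It remains to match the primary values. By \eqref{eq:free}, $\widehat v^{\,t}-v^t=D^t-D^{t-1}$. Once the gates have been closed for five rounds, this gives
\[
p_i=\widehat p_i,\qquad\alpha_k=\widehat\alpha_k,\qquad\beta_k=\widehat\beta_k,\qquad\gamma_k=\widehat\gamma_k-\widehat\alpha_k/\ell^2 .
\]
The nominal orbit satisfies the same relations at time $-L/2$.
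\end{proof}

\subsection{The Simulation}

Shift time so that round $T_0$ is time $-L/2$. \emph{Window $n$} consists of the times with $|t-nL|\le4\ell$, and it belongs to gate $n\bmod K$.

\begin{lemma}\label{lem:sim}
Let $\sigma$ be small enough, independently of the input. As long as $|h_\cX|,|h_\cY|\le1/(6N)$, the strategies are safe and the clock follows its nominal orbit. A window of gate $0$ resets $r$ to zero. A window of gate $k\ge1$ executes instruction $k$. For the last instruction, this means that $j_{h_\cX}$ is nonnegative and sums over the window to $\sigma$ times the halting bit.
\end{lemma}

\begin{proof}
We prove the assertions together by induction on time. The fuse stays empty by Lemma~\ref{lem:step}(b).

\emph{Outside the windows.} Lemma~\ref{lem:clock} gives $\omega_\cY\phi_k\le-14s/\ell$ for every $k$ in both updates, while $|\psi_k|\le s/\ell$. All gates stay closed by Lemma~\ref{lem:step}(c). The registers $p_i$ and $r$ do not change, and their primary and secondary values agree.

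\emph{Inside window $n$, of gate $k$.} Only the target of the instruction changes among $p_i,r$; for $k=0$ the target is $r$. So $\Lambda_k$ is constant. It is $0$ for $k=0$, and $O(\sigma)$ otherwise by Lemma~\ref{lem:program}. By induction, $|\widehat q_k+\psi_k|=O(\sigma)$, which is below $\delta_0$ for small $\sigma$.

By Lemma~\ref{lem:clock}, $\omega_\cY\phi_k^t=Q(t-nL)$, which has absolute value at most $17s/\ell$ in both updates. Every other gate $k'$ has $\omega_\cY\phi_{k'}\le-90s/\ell$. So Lemma~\ref{lem:step}(d) applies to both updates. It gives exactly the recursion \eqref{eq:pulse} for $g_k$, and
\[
q_k^t=\iota\Lambda_k\,\rho(t-nL)/\ell .
\]
The gate thus contributes $\Lambda_k\rho(t-nL)/\Gamma$ to the drive of its target. These contributions have a common sign and sum to $\Lambda_k$. By Lemma~\ref{lem:step}(a) and (b), the instruction is executed exactly, and intermediate values are $O(\sigma)$. For $k=0$, the drives of $r$ are nonpositive and sum to $-1$, so $r$ is cleared.

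Since the gate masses are nominal, Lemma~\ref{lem:step}(a) keeps $\alpha_k,\beta_k,\gamma_k$ nominal as well.

\emph{Safety.} By Lemma~\ref{lem:step}(a), all variable pairs of a player have the same average mass. It equals $(1-r)/n_\cX$ for $\cX$ and $(1-2\sum_kg_k)/n_\cY$ for $\cY$. Both are at least $1/(2N)$. For $\cX$ this uses Lemma~\ref{lem:boot}, and the fact that $r$ does not increase until it is first cleared and is $O(\sigma)$ afterward. Each variable differs from its offset by at most $\max\{2C_0s,1/(6N)\}+o(1)<1/(4N)$. So the strategies are safe.
\end{proof}

\subsection{The Two Outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Write $j^t$ for $j_{h_\cX}$ at time $t$, and let $V^t=h_\cX^t-h_\cY^t$. While Lemma~\ref{lem:sim} applies, \eqref{eq:free} gives
\begin{equation}\label{eq:halt}
U^t=\xi_+U^{t-1}+2j^t-j^{t-1},\qquad V^{t+1}=(1-2m)V^t+mV^{t-1}+2j^t-j^{t-1}.
\end{equation}
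After start-up, $U=0$ and $S,V=O(\ell^{-1/2})$. The halting state is visited at most once, so $\sum_tj^t\le\sigma$. Hence $V^t=O(\ell^{-1/2})$ throughout.

\paragraph{The machine does not halt.}
Then $j^t=0$ and $S^{t+1}=\xi_-S^t$. So $h_\cX$ and $h_\cY$ stay $O(\ell^{-1/2})$, and Lemma~\ref{lem:sim} applies forever. The clock is periodic and nonconstant, so the iterates do not converge.

At every time, some $\alpha_k$ equals $-\mu/\ell$, by Lemma~\ref{lem:clock}(b). The payoffs of $\beta_k^\pm$ then differ by $2\mu/\ell^2$, and both actions have mass at least $1/(4N)$. So player $\cY$ can gain at least $\mu/(2N\ell^2)$ by deviating.

After start-up the fuse is empty, and every mass changes by $O(1/\ell)$ per round. The utility vectors therefore change by $O(\ell^{-2})$ per round. Over one period of $KL=\Theta(\ell)$ rounds, the positive sum in Proposition~\ref{prop:rvu} grows by $O(\ell^{-3})$. In the same period, $\alpha_0$ and $g_0$ each vary by $\Omega(1)$. By Cauchy--Schwarz, $\sum_t\|x^t-x^{t-1}\|^2$ and $\sum_t\|y^t-y^{t-1}\|^2$ each grow by $\Omega(1/\ell)$. The subtracted term in Proposition~\ref{prop:rvu} is at least $\frac18\sum_t\|x^t-x^{t-1}\|^2$, and likewise for $\cY$. For large $\ell$, both regrets are thus at most $-\Omega(T/\ell^2)$ for all large $T$. These bounds do not depend on the input, and they determine $\epsilon_0$.

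\paragraph{The machine halts.}
Then $j^t\ge0$ has total $\sigma$. Solving \eqref{eq:halt} gives
\[
U^t=2j^t+(2\xi_+-1)\sum_{u<t}\xi_+^{\,t-u-1}j^u .
\]
This is nonnegative and eventually grows geometrically. Since $S^{t+1}=\xi_-S^t+U^t$, the sum $S^t$ stays above $-O(\ell^{-1/2})$ and eventually reaches $1/(4N)$. It moves by $O(1/\ell)$ per round. At the first such time, $h_\cX$ and $h_\cY$ both equal $1/(8N)+o(1)$ in both sequences. In particular, Lemma~\ref{lem:sim} was valid up to that time.

From here on we do not use the simulation. The fuse has the lowest payoff of $\cX$, so it stays empty by \eqref{eq:tau}. Suppose that the opponent's $h$ is at least $1/(16N)$, so that $mh\ge3C_1/\ell$. Then a player's action $h^+$ beats every other action by at least $C_1/\ell$, and $h^-$ is the worst action other than the fuse. By \eqref{eq:tau}, an update cannot decrease the mass of $h^+$ or increase that of $h^-$. By induction, $h_\cX,h_\cY\ge1/(16N)$ forever, in both sequences.

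In each update, $h^+$ gains at least $C_1/(2\ell)$ or reaches mass one. Indeed, if it gains less, then every other payoff is below $\tau-C_1/(2\ell)$. Any other action that remained positive would then lose more than $C_1/(2\ell)$, and all of this loss would go to $h^+$. So the iterates reach $(h_\cX^+,h_\cY^+)$ in finite time and stay there. The same payoff margin shows that this pair is a strict pure Nash equilibrium.
\end{proof}

\end{document}
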